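\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Space}{\mathrm{Space}}
\newcommand{\nuhat}{\hat{\nu}^{(i)}}

\title{An Elementary Proof of Asymptotic Unambitiousness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capable reward maximizer may find it useful to seek power. Cohen, Vellambi, and Hutter designed one, BoMAI, that is likely to end up seeing no use for power outside a sealed room. Their Eventual Benignity Theorem makes this precise. Its proof relies on the convergence in total variation of maximum a posteriori prediction, which relies in turn on martingale convergence and the Blackwell--Dubins theorem. We prove the Eventual Benignity Theorem from scratch, under the same assumptions, using a union bound and the Cauchy--Schwarz inequality. The proof takes about a page and gives an explicit bound on the failure probability. We also give short proofs of BoMAI's intelligence results.
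\end{abstract}

\section{Introduction}

Power helps with most goals, so one expects an advanced agent to pursue it (Omohundro 2008). Cohen, Vellambi, and Hutter (2020), hereafter CVH, proposed an exception: Boxed Myopic Artificial Intelligence (BoMAI). It cares only about the current episode, and the episode ends before anything can leave its room.

The difficulty is that BoMAI plans with a learned world-model, and that model might say that reward can be influenced through the outside world. Models which rule this out are called benign. CVH assume that an accurate non-benign model needs more memory than the true one, and they give BoMAI a prior that penalizes memory. Their main theorem says that, as the penalty grows, the probability that BoMAI eventually uses only benign models tends to 1.

Their proof first shows that memory-hungry models are probably discarded. It then invokes Hutter's (2009) theorem that the most probable model becomes accurate about the entire future. Most of the work lies in that theorem. Hutter uses the Lebesgue decomposition and martingale convergence to extend Blackwell and Dubins's (1962) merging theorem beyond absolute continuity, deduces the case of a finite model class, and reduces countable classes to finite ones. The journal version of the BoMAI paper (Cohen, Vellambi, and Hutter 2021) also relies on Hutter's theorem, and we know of no earlier proof of eventual benignity that avoids it.

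Our proof considers one fixed non-benign model at a time:
\begin{itemize}
\item The chance that it ever beats the truth is at most its prior odds against the truth.
\item The chance that it does so after $n$ episodes is also controlled by the overlap of the two distributions on $n$ episodes.
\item If it uses no more memory than the truth, then by assumption it is inaccurate after \emph{every} possible history. So we can always shrink the overlap by a fixed factor by waiting, and the overlap tends to 0.
\item Summing over models leaves only the prior odds of the memory-hungry ones.
\end{itemize}
No martingale or merging theorem is needed, and we never have to show that the selected model becomes accurate.

The tools are classical. Lemma~\ref{lem:overtake} adapts Ville's (1939) maximal inequality. The overlap is the Hellinger affinity, which Kakutani (1948) and Kraft (1955) used to detect mutual singularity, and its comparison with total variation is standard. Bounding each rival separately and summing against the prior follows Barron and Cover's (1991) analysis of minimum complexity estimation. Affinities have also been applied to merging by Vovk (2007), and to approximate minimum description length prediction by Li et al.\ (2026). Our contribution is to notice that CVH's assumption forces the affinity to contract, so that these tools suffice.

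We recall the agent in \S\ref{sec:alg}, its intelligence results in \S\ref{sec:intel}, and its prior in \S\ref{sec:setup}. The main proof is in \S\ref{sec:safety} and does not depend on \S\ref{sec:intel}. In \S\ref{sec:concerns} we treat a weaker version of the assumption. Appendix~\ref{app:intel} proves the intelligence results. Our theorem numbers agree with CVH's.

\section{Boxed Myopic Artificial Intelligence}\label{sec:alg}

\subsection*{Preliminary Notation}

An episode consists of $m$ timesteps. Each timestep contains an action, an observation, and a reward in $[0,1]$, all drawn from finite sets. The record $h_i$ of episode $i$ therefore lies in a finite set $\X$, and the history $h_{<i}=h_0\cdots h_{i-1}$ is a word of length $i$ over $\X$. For a word $x$, the cylinder $[x]$ is the set of infinite histories beginning with $x$. For a probability measure $P$ on $\X^\infty$, we write $P(x)$ for the probability of $[x]$. We count a word among its own extensions.

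A policy $\pi$ samples actions and a world-model $\nu$ samples observations and rewards. Both may depend on the whole past. Together they define a probability measure $P^\pi_\nu$ on $\X^\infty$, with expectation $\E^\pi_\nu$. The true environment is $\mu$.

\subsection*{Bayesian Reinforcement Learning}

BoMAI has a positive prior $w$ on a countable class $\M$ of world-models. Before episode $i$, it selects a model $\nuhat$ of greatest posterior weight, breaking ties by any fixed rule. The probability $P^\pi_\nu(h_{<i})$ is the likelihood of $\nu$ times a factor that does not depend on $\nu$. So if $\mu\in\M$ and we put $c_\nu:=w(\nu)/w(\mu)$, then
\begin{equation}\label{eq:map}
\nuhat=\nu \quad\Longrightarrow\quad P^\pi_\mu(h_{<i})\le c_\nu\,P^\pi_\nu(h_{<i}).
\end{equation}
This is the only property of the algorithm that the safety proof uses.

\subsection*{Exploitation}

Let $V^\pi_\nu(h_{<i})$ be the expected total reward in episode $i$ under $\pi$ and $\nu$. The exploiting policy $\pi^*$ follows, during episode $i$, a policy that maximizes $V^\pi_{\nuhat}(h_{<i})$.

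\subsection*{Exploration}

BoMAI may hand an episode to a human mentor, whose policy is $\pi^h$. The flag $e_i\in\{0,1\}$ equals 1 when it does so. BoMAI has a positive prior, also written $w$, on a countable class $\mathcal P$ of candidate mentor policies, and it updates this prior on the mentor's actions. For $\theta=(\nu,\pi)\in\M\times\mathcal P$, let $w_i(\theta)$ be the product of the two posteriors before episode $i$.

The information gain $\mathrm{IG}_i$ is the expectation of $\mathrm{KL}(w_{i+1}\|w_i)$ under BoMAI's current beliefs, supposing that $e_i=1$. For a constant $\eta>0$, BoMAI sets $e_i=1$ with probability
\[
p_i:=\min\{1,\eta\,\mathrm{IG}_i\}.
\]
Its overall policy $\pi^B$ follows $\pi^h$ when $e_i=1$ and $\pi^*$ otherwise. Given the past, the probabilities of flags and actions do not depend on which world-model generates the data. Hence \eqref{eq:map} holds for $\pi^B$, whether we sum out the flags or include them in the alphabet $\X$. The safety proof is valid under either convention.

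\section{Intelligence Results}\label{sec:intel}

\begin{assumption}[Prior Support]\label{ass:prior}
$\mu\in\M$ and $\pi^h\in\mathcal P$.
\end{assumption}

CVH prove the following under this assumption, for priors of finite entropy. Here ``w.p.1'' refers to $P^{\pi^B}_\mu$.

\begin{theorem}[Limited Exploration]\label{thm:explore}
$\E^{\pi^B}_\mu\sum_i p_i^2<\infty$.
\end{theorem}

\begin{theorem}[On-Human-Policy Optimal Prediction]\label{thm:human}
\[
\max_{a\in\X}\bigl|P^{\pi^h}_\mu(a\mid h_{<i})-P^{\pi^h}_{\nuhat}(a\mid h_{<i})\bigr|\to0\quad\text{w.p.1.}
\]
\end{theorem}

\begin{theorem}[On-Star-Policy Optimal Prediction]\label{thm:star}
The same holds with $\pi^*$ in place of $\pi^h$.
\end{theorem}

\begin{theorem}[Human-Level Intelligence]\label{thm:level}
$\liminf_i\,\bigl[V^{\pi^B}_\mu(h_{<i})-V^{\pi^h}_\mu(h_{<i})\bigr]\ge0$ w.p.1.
\end{theorem}

\noindent\emph{Proof idea.} The entropy of the prior bounds the total information gained, from exploring and from exploiting alike. When an episode promises little information, all models of substantial posterior weight nearly agree about it. Both $\mu$ and $\nuhat$ are such models. The details are in Appendix~\ref{app:intel}.

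\section{BoMAI's Setup and Priors}\label{sec:setup}

\subsection*{Setup}

BoMAI shares a sealed room with an operator, who supplies its observations and rewards. Opening the door ends the episode. Thus no causal path from an action to a reward of the same episode passes through the outside world.

\subsection*{Model Class and Prior}

CVH's world-models $\nu_k^{<\ell}$ are indexed by a Turing machine $k$ and a bound $\ell$ on the work tape available during episodes. Write $\Space(\nu_k^{<\ell})=\ell$. The prior has the form
\begin{equation}\label{eq:prior}
w(\nu)\propto u(\nu)\,\beta^{\Space(\nu)},\qquad 0<\beta<1,
\end{equation}
where $u>0$ does not depend on $\beta$ and the right side is summable over $\M$. In their construction $u$ is an unspecified weight on the machine $k$. We need nothing about the machines beyond \eqref{eq:prior}.

\section{Safety Result}\label{sec:safety}

We begin with two facts about arbitrary probability measures $P,Q$ on $\X^\infty$, where $\X$ is any finite alphabet. Their \emph{affinity} on $n$ episodes is
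\[
B_n=B_n(P,Q):=\sum_{|x|=n}\sqrt{P(x)Q(x)}\ \le\ 1 .
\]

\begin{lemma}\label{lem:overtake}
For all $c>0$ and $n\ge0$,
\[
P\bigl[\exists i\ge n:\ P(h_{<i})\le c\,Q(h_{<i})\bigr]\ \le\ \min\{c,\ \sqrt c\,B_n\}.
\]
\end{lemma}

\begin{proof}
Call the event $E$, and fix $x$ of length $n$. Then $E\cap[x]$ is a disjoint union of cylinders $[y]$, where $y$ ranges over the prefix-minimal extensions of $x$ with $P(y)\le cQ(y)$. So $P(E\cap[x])\le cQ(x)$. This probability is also at most $P(x)$, and hence at most the geometric mean $\sqrt{cP(x)Q(x)}$. Sum the first and last bounds over $x$.
\end{proof}

When $P(x)Q(x)>0$, let
\[
d(P,Q\mid x):=\sup_A|P(A\mid x)-Q(A\mid x)|
\]
be the total variation distance between the two predictions of the whole future. Any event can be approximated, under both conditional measures at once, by a finite union of cylinders. So $d(P,Q\mid x)$ is the increasing limit, as $k\to\infty$, of the distance between the predictions of the next $k$ episodes.

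\begin{lemma}\label{lem:affinity}
Let $0<\varepsilon<1$. If $d(P,Q\mid x)>\varepsilon$ whenever $P(x)Q(x)>0$, then $B_n\to0$.
\end{lemma}

\begin{proof}
Let $p,q$ be distributions on a finite set, with total variation distance $\delta$ and affinity $b=\sum\sqrt{pq}$. By Cauchy--Schwarz,
\[
(2\delta)^2=\Bigl(\sum|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\Bigr)^2\le(2-2b)(2+2b),
\]
so $b\le\sqrt{1-\delta^2}$. Put $\rho:=\sqrt{1-\varepsilon^2}<1$. Applying this to the next $k$ episodes after $x$, we find that $d(P,Q\mid x)>\varepsilon$ implies
\begin{equation}\label{eq:contract}
\sum_{|y|=k}\sqrt{P(xy)Q(xy)}\ \le\ \rho\sqrt{P(x)Q(x)}\qquad\text{for all large }k.
\end{equation}
If $P(x)Q(x)=0$, both sides vanish. There are finitely many $x$ of length $n$, so summing over them gives $B_{n+k}\le\rho B_n$ for all large $k$. Thus $L:=\limsup_j B_j$ satisfies $L\le\rho B_n$ for every $n$. Hence $L\le\rho L$, and $L=0$.
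\end{proof}

We now state CVH's assumption, and then define its terms. It refers to the policy $\pi$ being followed, which for BoMAI is $\pi^B$.

\begin{assumption}[Space Requirements]\label{ass:space}
There is an $\varepsilon\in(0,1)$ such that the following holds with $P^\pi_\mu$-probability 1. For every $i$, each non-benign $\nu\in\M$ that is $\varepsilon$-accurate after $h_{<i}$ has $\Space(\nu)>\Space(\mu)$.
\end{assumption}

\begin{definition}[$\varepsilon$-accurate]
A world-model $\nu$ is $\varepsilon$-accurate (on-policy) after $x$ if $d(P^\pi_\mu,P^\pi_\nu\mid x)$ is defined and at most $\varepsilon$.
\end{definition}

\begin{definition}[Benign]
A world-model is benign if, under every action sequence, its rewards are distributed like some real-world quantity that an episode's actions cannot influence, within that episode, by way of the outside world.
\end{definition}

CVH develop this notion in their Definitions 2--5. Our proof, like theirs, uses only that the benign models form a fixed subset of $\M$.

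\begin{theorem}[Eventual Benignity]\label{thm:benign}
Suppose $\mu\in\M$. For any policy $\pi$ satisfying Assumption~\ref{ass:space},
\begin{equation}\label{eq:bound}
P^\pi_\mu\bigl[\nuhat\text{ is non-benign for infinitely many }i\bigr]\ \le\sum_{\nu:\ \Space(\nu)>\Space(\mu)}c_\nu .
\end{equation}
In particular, under Assumptions~\ref{ass:prior} and~\ref{ass:space},
\[
\lim_{\beta\to0}P^{\pi^B}_\mu\bigl[\exists i_0\ \forall i>i_0:\ \nuhat\text{ is benign}\bigr]=1 .
\]
\end{theorem}

\begin{proof}
Drop the superscript $\pi$. For every $n$, the event in \eqref{eq:bound} requires some non-benign $\nu$ to be selected at some $i\ge n$. By \eqref{eq:map}, Lemma~\ref{lem:overtake}, and a union bound, its probability is at most
\[
\sum_{\nu\text{ non-benign}}\min\bigl\{c_\nu,\ \sqrt{c_\nu}\,B_n(P_\mu,P_\nu)\bigr\}.
\]
Consider a non-benign $\nu$ with $\Space(\nu)\le\Space(\mu)$. An event of probability 1 meets every cylinder of positive probability, so Assumption~\ref{ass:space} gives $d(P_\mu,P_\nu\mid x)>\varepsilon$ whenever $P_\mu(x)P_\nu(x)>0$. By Lemma~\ref{lem:affinity}, the term for $\nu$ tends to 0 as $n\to\infty$. Since $\sum_\nu c_\nu=1/w(\mu)<\infty$, the sum of all such terms tends to 0 by dominated convergence. Bounding each remaining term by $c_\nu$ proves \eqref{eq:bound}.

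By \eqref{eq:prior}, $c_\nu=\frac{u(\nu)}{u(\mu)}\beta^{\Space(\nu)-\Space(\mu)}$. So the right side of \eqref{eq:bound} is a convergent series whose terms decrease to 0 as $\beta\downarrow0$, and it tends to 0.
\end{proof}

The bound involves neither $\pi$ nor $\varepsilon$, so both may vary with $\beta$. If $u(\nu_k^{<\ell})=u_k$ with $\sum_ku_k=1$, and $\mu$ is computed by machine $k_0$, the bound equals $\beta/((1-\beta)u_{k_0})$.

\section{Concerns with the Assumption}\label{sec:concerns}

The proof of the main theorem is complete. Like CVH's, it fixes $\varepsilon$ before the history is drawn. One might prefer a weaker assumption, in which $\varepsilon$ depends on the infinite history and finitely many episodes are exempt. Hutter's theorem would cover that case, and Inequality~\eqref{eq:contract} covers it too, because it gives a short proof of his theorem for finite alphabets.

\begin{proposition}[Hutter 2009]\label{prop:merge}
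If $\mu\in\M$, then $d(P^\pi_\mu,P^\pi_{\nuhat}\mid h_{<i})\to0$ with $P^\pi_\mu$-probability 1.
\end{proposition}

\begin{proof}
Drop the superscript $\pi$. Fix $\varepsilon\in(0,1)$ and $\nu\in\M$, and let $\rho=\sqrt{1-\varepsilon^2}$. Put
\[
s(x):=\sqrt{P_\mu(x)P_\nu(x)},\qquad \lambda(x):=s(x)-\sum_{a\in\X}s(xa).
\]
Then $\lambda\ge0$ by Cauchy--Schwarz, and $\sum_x\lambda(x)\le1$ by telescoping. Call $x$ \emph{bad} if $0<P_\mu(x)\le c_\nu P_\nu(x)$ and $d(P_\mu,P_\nu\mid x)>\varepsilon$. For bad $x$, telescoping and \eqref{eq:contract} give
\[
\sum_{y\text{ extends }x}\lambda(y)\ \ge\ (1-\rho)\,s(x)\ \ge\ (1-\rho)\,P_\mu(x)/\sqrt{c_\nu}.
\]
Among bad words of length at least $n$, the prefix-minimal ones have disjoint sets of extensions. Summing over them,
\[
P_\mu[\exists i\ge n:\ h_{<i}\text{ is bad}]\ \le\ \frac{\sqrt{c_\nu}}{1-\rho}\sum_{|y|\ge n}\lambda(y)\ \longrightarrow\ 0\qquad(n\to\infty).
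\]
The left side is also at most $c_\nu$ by Lemma~\ref{lem:overtake}, so its sum over $\nu$ tends to 0. By \eqref{eq:map}, with probability 1 the distance in the statement exceeds $\varepsilon$ only finitely often. Take $\varepsilon=1/2,1/3,\dots$.
\end{proof}

Under the weaker assumption, it follows that almost surely every sufficiently late non-benign selection uses more space than $\mu$. By \eqref{eq:map} and Lemma~\ref{lem:overtake}, the probability of ever selecting a model that uses more space than $\mu$ is at most the right side of \eqref{eq:bound}. So Theorem~\ref{thm:benign} holds unchanged.

\section{Conclusion}

BoMAI's eventual benignity follows from two estimates on a single rival model, summed over the model class. A non-benign rival that uses no more memory than the truth is almost surely abandoned. Any other rival is selected with probability at most its prior odds, which the space penalty makes small.

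The result remains asymptotic. The assumption does not say how soon a model's errors become visible, so the waiting time $k$ in \eqref{eq:contract} is uncontrolled. Whether the Space Requirements Assumption holds in the real world is a separate question, which we have not addressed.

\begin{thebibliography}{99}

\bibitem{bc} Barron, A.~R., and Cover, T.~M. 1991. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37(4):1034--1054.

\bibitem{bd} Blackwell, D., and Dubins, L. 1962. Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics} 33(3):882--886.

\bibitem{cch} Cohen, M.~K.; Catt, E.; and Hutter, M. 2019. A strongly asymptotically optimal agent in general environments. In \emph{Proc.\ IJCAI}. arXiv:1903.01021.

\bibitem{cvh} Cohen, M.~K.; Vellambi, B.; and Hutter, M. 2020. Asymptotically unambitious artificial general intelligence. In \emph{Proc.\ AAAI}. arXiv:1905.12186.

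\bibitem{cvh2} Cohen, M.~K.; Vellambi, B.; and Hutter, M. 2021. Intelligence and unambitiousness using algorithmic information theory. \emph{IEEE Journal on Selected Areas in Information Theory}. arXiv:2105.06268.

\bibitem{ct} Cover, T.~M., and Thomas, J.~A. 2006. \emph{Elements of Information Theory}, 2nd edition. Wiley.

\bibitem{h} Hutter, M. 2009. Discrete MDL predicts in total variation. In \emph{Advances in Neural Information Processing Systems 22}, 817--825. arXiv:0909.4588.

\bibitem{ka} Kakutani, S. 1948. On equivalence of infinite product measures. \emph{Annals of Mathematics} 49:214--224.

\bibitem{kr} Kraft, C. 1955. Some conditions for consistency and uniform consistency of statistical procedures. \emph{University of California Publications in Statistics} 2.

\bibitem{li} Li, Q.; Mao, X.; Teng, S.-H.; and Yang, G. 2026. Prediction under imperfect compression: A theory of approximate MDL. arXiv:2606.04834.

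\bibitem{om} Omohundro, S.~M. 2008. The basic AI drives. In \emph{Artificial General Intelligence}, 483--492.

\bibitem{olh} Orseau, L.; Lattimore, T.; and Hutter, M. 2013. Universal knowledge-seeking agents for stochastic environments. In \emph{Proc.\ ALT}, 158--172.

\bibitem{vi} Ville, J. 1939. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\bibitem{vo} Vovk, V. 2007. Merging of opinions in game-theoretic probability. arXiv:0705.0372.

\end{thebibliography}

\appendix

\section{Proofs of Intelligence Results}\label{app:intel}

The entropy bound below is CVH's argument for Theorem~\ref{thm:explore}, which builds on Orseau, Lattimore, and Hutter (2013). The passage from information gain to prediction error follows Cohen, Catt, and Hutter (2019). We keep the information gained while exploiting, a term that CVH discard. One estimate then gives both prediction theorems, without Hutter's theorem.

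We use two textbook facts (Cover and Thomas 2006), with natural logarithms. The chain rule for mutual information gives $\sum_iI(\theta;y_i\mid y_{<i})\le\mathrm{Ent}(\theta)$ for discrete random variables, where $\mathrm{Ent}$ is entropy. Pinsker's inequality bounds the total variation distance by $d(p,q)\le\sqrt{\mathrm{KL}(p\|q)/2}$.

Write $y_i=(e_i,h_i)$. For $\theta=(\nu,\pi)$, let $R_\theta$ be the law of $y_0y_1\cdots$ when BoMAI runs in the world $\nu$ with mentor $\pi$. Put $w(\theta)=w(\nu)w(\pi)$ and $\xi=\sum_\theta w(\theta)R_\theta$. The true pair is $\theta_0=(\mu,\pi^h)$. The only factors of $R_\theta(y_{<i})$ that depend on $\theta$ are the likelihood of the observations and rewards under $\nu$ and that of the mentor's actions under $\pi$. Hence
\begin{equation}\label{eq:post}
w_i(\theta)=w(\theta)R_\theta(y_{<i})/\xi(y_{<i}).
\end{equation}

Given the past, let $q^e_{i,\theta}$ be the distribution of $h_i$ in the world $\nu$ when episode $i$ is played by $\pi^*$ (for $e=0$) or by $\pi$ (for $e=1$). Define
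\[
\bar q^{\,e}_i:=\sum_\theta w_i(\theta)\,q^e_{i,\theta},\qquad
J^e_i:=\sum_\theta w_i(\theta)\,\mathrm{KL}\bigl(q^e_{i,\theta}\,\big\|\,\bar q^{\,e}_i\bigr).
\]
Thus $J^e_i$ is the mutual information between $\theta\sim w_i$ and $h_i\sim q^e_{i,\theta}$. Mutual information is also the expected divergence of the posterior from the prior, so $J^1_i=\mathrm{IG}_i$.

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
Draw $\theta$ from $w$ and the history from $R_\theta$. Given the past, $e_i$ is independent of $\theta$, so
\[
I(\theta;y_i\mid y_{<i})=\E_\xi\bigl[p_iJ^1_i+(1-p_i)J^0_i\bigr].
\]
The chain rule, together with $p_i\le\eta J^1_i$ and $R_{\theta_0}\le\xi/w(\theta_0)$, gives
\begin{equation}\label{eq:budget}
\E^{\pi^B}_\mu\sum_i\bigl[p_i^2/\eta+(1-p_i)J^0_i\bigr]\ \le\ \frac{\mathrm{Ent}(\theta)}{w(\theta_0)}\ <\ \infty .
\end{equation}
All terms are nonnegative, so the theorem follows.
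\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:human} and~\ref{thm:star}]
By \eqref{eq:budget}, $p_i\to0$ and $J^0_i\to0$ w.p.1. Since $p_i=\min\{1,\eta J^1_i\}$, also $J^1_i\to0$ w.p.1.

Apply Lemma~\ref{lem:overtake} to $R_{\theta_0}$ and $\xi$, with $n=0$ and $c=\delta/w(\theta_0)$ for any $\delta>0$. By \eqref{eq:post}, the probability that $w_i(\theta_0)\le\delta$ for some $i$ is at most $\delta/w(\theta_0)$. So $z:=\inf_iw_i(\theta_0)>0$ w.p.1.

The pair $\hat\theta_i=(\nuhat,\pi^h)$ has $w_i(\hat\theta_i)\ge w_i(\theta_0)\ge z$. For each of these two pairs, therefore, $\mathrm{KL}(q^e_{i,\theta}\|\bar q^{\,e}_i)\le J^e_i/z$. By Pinsker's inequality and the triangle inequality,
\[
\Delta^e_i:=d\bigl(q^e_{i,\theta_0},\,q^e_{i,\hat\theta_i}\bigr)\ \le\ \sqrt{2J^e_i/z}\ \longrightarrow\ 0\quad\text{w.p.1.}
\]
The case $e=1$ gives Theorem~\ref{thm:human}, and the case $e=0$ gives Theorem~\ref{thm:star}.
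\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
An episode's total reward lies in $[0,m]$, and $\pi^*$ is optimal for $\nuhat$. So, at $h_{<i}$,
\[
V^{\pi^*}_\mu\ \ge\ V^{\pi^*}_{\nuhat}-m\Delta^0_i\ \ge\ V^{\pi^h}_{\nuhat}-m\Delta^0_i\ \ge\ V^{\pi^h}_\mu-m(\Delta^0_i+\Delta^1_i).
\]
The value $V^{\pi^B}_\mu$ is a convex combination of $V^{\pi^*}_\mu$ and $V^{\pi^h}_\mu$, so it satisfies the same final lower bound. Since $\Delta^0_i+\Delta^1_i\to0$ w.p.1, the theorem follows.
\end{proof}

\end{document}
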